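# Rank-Deficient Local Minima of Nonsmooth Convex Matrix Factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bach, Mairal and Ponce proved that a rank-deficient local minimum of $U\mapsto G(UU^\top)$ minimizes $G$ over positive semidefinite matrices, provided $G$ is convex and twice differentiable. We show that an arbitrary closed convex term, possibly encoding constraints, may be added to $G$: the conclusion then holds for almost every shift of this term. For finite terms and rank deficiency $d$, we find the exact critical codimension $d(d+3)/2$ of the exceptional shifts. Without a shift, the $\ell^1$-penalty on $N\times N$ matrices makes rank-deficient local minima optimal within a factor $O(N/\log^2N)$ for nonnegative losses, and this is tight up to logarithms. The proof raises the lower bound in the Balan–Jiang matrix problem from $\sqrt N$ to $N/\log^{12}N$.

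## 1 Introduction

Large convex problems over positive semidefinite matrices are often solved by writing $A=UU^\top$, with $U\in\mathbb R^{N\times M}$, and running a local method on $U$ [2]. One then needs a rule for deciding that $M$ is large enough. In their work on dictionary learning, Bach, Mairal and Ponce gave such a rule [1, Proposition 4]. If $G$ is convex and twice differentiable with compact level sets, and $U$ is a *rank-deficient* local minimum of $G(UU^\top)$, then $UU^\top$ minimizes $G$. Their own objective contains an $\ell^1$-norm, which they must smooth before using the rule.

This result has since been extended to linear equality constraints under regularity conditions [3, 4], and there are related guarantees for linear inequalities [5]. Other works bound $M$ in advance for well-conditioned smooth losses [6, 7], or allow nonsmooth penalties that are sums over the columns of the factors [8]. None of these results covers a general convex function of $UU^\top$. An extension to all such functions is stated in [9] and repeated in [8, Proposition 1], but it is false, as we show in Section 3.3. What, then, remains of the rule without smoothness?

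Our main answer is positive. The rule holds for the sum of a smooth convex function and *any* closed convex function, for almost every shift of the second term. Generic shifts are a classical source of regularity for smooth programs [10] and semi-algebraic ones [11]. Those arguments need the nonsmooth term to be made of smooth pieces, and ours does not. On the negative side, an exceptional shift can be very harmful. For the unshifted penalty of [1], we determine the worst-case loss up to logarithmic factors, which requires improving a theorem of Bandeira, Mixon and Steinerberger [12].

Section 2 proves the main result, and Section 3 gives sharp bounds on the exceptional set. Section 4 treats the penalty of [1] with neither smoothing nor shift.

**Notations.** $\mathbb S^N$ is the space of real symmetric matrices, with $\langle A,B\rangle=\operatorname{tr}A^\top B$, and $\mathbb S^N_+$ is the positive semidefinite cone. For matrices, $\|\cdot\|_1$ is the sum of the absolute entries, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_{\rm op}$ is the spectral norm. Relative interiors and affine hulls are written $\operatorname{ri}$ and $\operatorname{aff}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

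## 2 Shifted factorizations

Let $g$ be convex and continuously differentiable on $\mathbb S^N_+$, and let $\mathcal A:\mathbb S^N\to\mathbb R^m$ be linear. Let $h:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. For a shift $b\in\mathbb R^m$, set
$$G_b(A)=g(A)+h(\mathcal AA+b),\qquad H_b(U)=G_b(UU^\top).$$
Local minima of $H_b$ are required to have a finite value. A local minimum $U$ is *spurious* if $UU^\top$ does not minimize $G_b$ over $\mathbb S^N_+$. Its *deficiency* is $M-\operatorname{rank}U$.

The function $H_b$ is invariant under right multiplication by orthogonal matrices. A local minimum of deficiency at least $d$ may therefore be taken of the form $[V_0\ 0]$, with $V_0\in\mathbb R^{N\times(M-d)}$. We then always write
$$A=V_0V_0^\top,\qquad y_0=\mathcal AA+b,\qquad \Gamma=\nabla g(A).$$

**Proposition 1 (Main result).** *For Lebesgue almost every $b\in\mathbb R^m$, the following holds for all $M$: if $U\in\mathbb R^{N\times M}$ is a rank-deficient local minimum of $H_b$, then $UU^\top$ minimizes $G_b$ over $\mathbb S^N_+$.*

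The idea is that using the spare column amounts to moving the shift by a rank-one term. If the bad shifts had positive measure, we could make $N$ such moves in a row among them, and one spare column would do the work of $N$.

**Proof.** It is enough to treat a fixed $M$. We write the first step for a general deficiency $d$, because Section 3 uses it again.

*Step 1: local value functions.* Consider the countably many triples $(K,S,\delta)$, where $K\subset\mathbb R^{N\times(M-d)}$ is a closed ball with rational center and radius, $S\in\mathbb S^N$ is rational, and $\delta>0$ is rational. Define
$$\phi_K(b)=\min_{V\in K}G_b(VV^\top).$$
Let $E=E(K,S,\delta)$ be the set of $b$ such that
$$\phi_K(b)\le\phi_K\big(b+\mathcal A(WW^\top)\big)+\langle S,WW^\top\rangle\quad\text{for all }W\in\mathbb R^{N\times d},\ \|W\|_F\le\delta.\tag{1}$$
Both $\phi_K$ and the minimum over $W$ of the right-hand side are lower semicontinuous in $b$. Hence $E$ is a Borel set.

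Suppose that $[V_0\ 0]$ is a local minimum of $H_b$, and that $A'\succeq0$ satisfies $G_b(A')<G_b(A)$. Put $y'=\mathcal AA'+b$. We claim that some triple satisfies $V_0\in\operatorname{int}K$, $\phi_K(b)=G_b(A)$, $b\in E$, and
$$\Delta:=\langle S,A'\rangle-\langle\Gamma,A\rangle+h(y')-h(y_0)<0.\tag{2}$$
By convexity of $g$, Eq. (2) holds with $\Gamma$ in place of $S$. It thus holds for some rational $S\succ\Gamma$. Choose $K$, with $V_0$ in its interior, and $\delta$ so small that for $V\in K$ and $\|W\|_F\le\delta$,
$$G_b(VV^\top+WW^\top)\ge G_b(A),\qquad \nabla g(VV^\top+WW^\top)\preceq S.$$
Taking $W=0$ gives $\phi_K(b)=G_b(A)$. Convexity of $g$ also gives
$$G_b(A)\le G_b(VV^\top+WW^\top)\le G_{b+\mathcal A(WW^\top)}(VV^\top)+\langle S,WW^\top\rangle.$$
Minimizing over $V\in K$ yields Eq. (1), which proves the claim.

*Step 2: chaining rank-one moves.* From now on $d=1$. Fix a triple and a rational matrix $Z=[z_1,\dots,z_N]\in\mathbb Q^{N\times N}$, and let $a_i=\mathcal A(\sum_{j\le i}z_jz_j^\top)$. Translations are continuous in $L^1_{\rm loc}$. So there is a sequence $t_n\downarrow0$ along which $1_E(\cdot+t_na_i)\to1_E$ almost everywhere, for every $i$.

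Thus, for almost every $b\in E$ and all large $n$, every point $b+t_na_i$ lies in $E$. Applying Eq. (1) successively with $W=\sqrt{t_n}z_1,\dots,\sqrt{t_n}z_N$, we get
$$\phi_K(b)\le\phi_K\big(b+t\mathcal A(ZZ^\top)\big)+t\langle S,ZZ^\top\rangle\quad\text{for some arbitrarily small }t>0.\tag{3}$$

*Step 3: the null set.* We discard three sets of shifts.

- The first consists of those $b$ which, for some triple and some rational $Z$, lie in $E$ and violate Eq. (3). It is null by Step 2.
- The second is the boundary of the convex set $\mathcal C=\operatorname{dom}h-\mathcal A(\mathbb S^N_+)$, which is null.
- The third is the set of critical values of the polynomial map $\Theta(y,V)=y-\mathcal A(VV^\top)$, defined on $(\operatorname{aff}\operatorname{dom}h)\times\mathbb R^{N\times(M-1)}$. It is null by Sard's theorem.

*Step 4: descent.* Let $b$ be any other shift, and suppose that $[V_0\ 0]$ is a spurious local minimum. Then $b\in\mathcal C$, and so $b\in\operatorname{int}\mathcal C$. Linear maps commute with relative interiors [13, Theorem 6.6], so some $A^\circ\succeq0$ has $\mathcal AA^\circ+b\in\operatorname{ri}\operatorname{dom}h$. Take $A'\succeq0$ with $G_b(A')<G_b(A)$. After moving $A'$ slightly towards $A^\circ$, we may assume that $y'\in\operatorname{ri}\operatorname{dom}h$. Take the triple given by Step 1.

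The differential of $\Theta$ at $(y_0,V_0)$ is onto, and it maps $(y'-y_0,-V_0/2)$ to $\mathcal AA'$. Choose a rational $Z$ with $ZZ^\top$ close to $A'$. Then $\mathcal A(ZZ^\top)$ has a preimage $(\dot y,\dot V)$ close to $(y'-y_0,-V_0/2)$. Since $h$ is continuous on $\operatorname{ri}\operatorname{dom}h$, Eq. (2) lets us ensure that $y_0+\dot y\in\operatorname{ri}\operatorname{dom}h$ and
$$\Delta':=\langle S,ZZ^\top\rangle+2\langle\Gamma V_0,\dot V\rangle+h(y_0+\dot y)-h(y_0)<0.$$
The implicit function theorem gives a curve $(y(t),V(t))$, starting at $(y_0,V_0)$ with velocity $(\dot y,\dot V)$, such that $\Theta(y(t),V(t))=b+t\mathcal A(ZZ^\top)$. By convexity,
$$h(y(t))\le(1-t)h(y_0)+t\,h\Big(y_0+\frac{y(t)-y_0}t\Big)=h(y_0)+t\big[h(y_0+\dot y)-h(y_0)\big]+o(t).$$
For small $t>0$ we have $V(t)\in K$, and therefore
$$\begin{aligned}\phi_K\big(b+t\mathcal A(ZZ^\top)\big)+t\langle S,ZZ^\top\rangle&\le g\big(V(t)V(t)^\top\big)+h(y(t))+t\langle S,ZZ^\top\rangle\\&\le\phi_K(b)+t\Delta'+o(t).\end{aligned}$$
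This contradicts Eq. (3). ∎

Three comments describe the scope of this result.

**Special cases.** For $h=0$ the shift has no effect, and we recover [1, Proposition 4]. For $g=0$ and $\mathcal A$ the identity, the result covers every closed convex function of $UU^\top$. Taking for $h$ an indicator function covers arbitrary closed convex constraints, with no constraint qualification to check.

**Size of the shift.** The shift may be as small as we like. Suppose that $h$ is $\ell$-Lipschitz and that $b$ is drawn from a density on the ball of radius $\varepsilon$. Then $|G_b-G_0|\le\ell\varepsilon$. Almost surely, every rank-deficient local minimum of $H_b$ is thus $2\ell\varepsilon$-optimal for $G_0$.

**Rank and running time.** As in [1], the result validates a stopping rule: increase $M$ until a local minimum is rank-deficient. It does not say that this happens before $M=N+1$, and it does not bound the cost of finding local minima.

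## 3 Exceptional shifts

In this section $h$ is finite. We denote by $\mathcal B_d$ the set of shifts $b$ for which $H_b$ has, for some $M$, a spurious local minimum of deficiency at least $d\ge1$. We use the rank reduction theorem of Barvinok and Pataki [14, 15] in the following form: *if at most $d(d+3)/2$ affine equations have a solution in $\mathbb S^N_+$, then they have one of rank at most $d$.*

### 3.1 Constrained shifts

With more spare columns, the shift needs less freedom.

**Proposition 2.** *Let $\Sigma\subset\mathbb R^m$ be any $C^1$ submanifold of codimension $k<d(d+3)/2$. Then $\mathcal B_d\cap\Sigma$ is null for the surface measure of $\Sigma$.*

**Proof.** Fix $M$ and use the triples of Step 1 above. Since $h$ is finite and $K$ is compact, each $\phi_K$ is locally Lipschitz. By the theorems of Rademacher and Lebesgue, almost every $b\in\Sigma$ has two properties for all triples. First, $\phi_K|_\Sigma$ is differentiable at $b$. Second, if $b\in E$, then $E\cap\Sigma$ has density one in $\Sigma$ at $b$.

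Suppose that for such a $b$ there is a spurious local minimum $[V_0\ 0]$ with $d$ zero columns. Take $A'$ and a triple as in Step 1. Testing the definition of $\phi_K$ with $V=\sqrt{1-t}\,V_0$ gives
$$\begin{aligned}\phi_K(b+t\mathcal AA')+t\langle S,A'\rangle&\le g((1-t)A)+h\big((1-t)y_0+ty'\big)+t\langle S,A'\rangle\\&\le\phi_K(b)+t\Delta+o(t).\end{aligned}\tag{4}$$
Let $p$ be the gradient of $\phi_K|_\Sigma$ at $b$. The conditions
$$\xi:=\mathcal A(A'-X)\in T_b\Sigma,\qquad p^\top\xi+\langle S,A'-X\rangle=0$$
are $k+1$ affine equations in $X$, and $X=A'$ solves them. They therefore have a solution $X\succeq0$ of rank at most $d$.

By the density property, there are points $b_t\in E\cap\Sigma$ with $b_t=b+t\xi+o(t)$. We apply Eq. (1) at $b_t$ with $WW^\top=tX$, and then use the Lipschitz property:
$$\begin{aligned}\phi_K(b)+t\,p^\top\xi+o(t)=\phi_K(b_t)&\le\phi_K(b_t+t\mathcal AX)+t\langle S,X\rangle\\&=\phi_K(b+t\mathcal AA')+t\langle S,X\rangle+o(t).\end{aligned}$$
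Since $\langle S,X\rangle-p^\top\xi=\langle S,A'\rangle$ and $\Delta<0$, this contradicts Eq. (4). ∎

Deleting zero columns preserves local minimality, so only $M\le N+d$ matters in the definition of $\mathcal B_d$. If $g$ and $h$ are semi-algebraic, as in [1], then $\mathcal B_d$ is semi-algebraic too. When nonempty, it contains a submanifold of its own dimension. Hence **its codimension is at least $d(d+3)/2$**, which is already two for a single spare column.

### 3.2 A test for a given shift

The same number gives a pointwise criterion. This is a direct use of rank reduction, in the spirit of [2].

**Proposition 3.** *A local minimum of $H_b$ with deficiency at least $d$ is not spurious if $\dim\partial h(y_0)<d(d+3)/2$.*

**Proof.** The directional derivative $G_b'(A;\cdot)$ is the maximum of the linear forms $D\mapsto\langle\Gamma,D\rangle+p^\top\mathcal AD$ over $p\in\partial h(y_0)$. These forms span a space of dimension at most $d(d+3)/2$. Suppose that $G_b(A')<G_b(A)$ with $A'\succeq0$. Then there is $W\in\mathbb R^{N\times d}$ such that all the forms agree on $WW^\top$ and $A'$. Thus $G_b'(A;WW^\top-A)=G_b'(A;A'-A)<0$. It follows that $[\sqrt{1-t}\,V_0\ \ \sqrt t\,W]$ improves on $[V_0\ 0]$ for all small $t>0$, a contradiction. ∎

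### 3.3 Sharpness

**Proposition 4.** *Let $1\le d\le M$, $N=M+1$ and $m=d(d+3)/2$, and let $h$ be the Euclidean norm on $\mathbb R^m$. There are a linear map $\mathcal A$ and a convex quadratic $g$, with compact level sets in $\mathbb S^N_+$, such that $H_0$ has a spurious local minimum of deficiency $d$.*

**Proof.** Split $A$ into blocks, with $A_{11}$ of size $M-d$ and $A_{22}$ of size $d+1$. Let $\mathcal AA$ be the traceless part of $A_{22}$, which lies in a Euclidean space of dimension $m$. Take
$$g(A)=\|A_{11}-I\|_F^2+4\|A_{12}\|_F^2+(\operatorname{tr}A_{22})^2-\frac{\operatorname{tr}A_{22}}{d+1}.$$
Choose $U$ with $UU^\top=\operatorname{diag}(I,0)$, so that $H_0(U)=0$. This is not the minimum of $G_0$, because $G_0(\operatorname{diag}(I,tI))=(d+1)^2t^2-t$.

To show that $U$ is a local minimum, let
$$\psi(X)=\Big\|X-\frac{\operatorname{tr}X}{d+1}I\Big\|_F-\frac{\operatorname{tr}X}{d+1}.$$
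If $X\succeq0$ has rank at most $d$, the square of the first term is at least $(\frac1d-\frac1{d+1})(\operatorname{tr}X)^2$. Hence $\psi(X)\ge0$.

Now let $A\succeq0$ have rank at most $M$, with $A_{11}\succeq I/2$. Then $A_{22}=X+R$, where $R=A_{21}A_{11}^{-1}A_{12}$ and the Schur complement $X\succeq0$ has rank at most $d$. Therefore
$$\psi(A_{22})\ge\psi(X)-2\operatorname{tr}R\ge-4\|A_{12}\|_F^2,$$
and so $G_0(A)\ge0$. ∎

In this example, $\Sigma=\{0\}\subset\mathcal B_d$ has codimension $d(d+3)/2$, and $\partial h(0)$ has dimension $d(d+3)/2$. The bounds in Propositions 2 and 3 are thus optimal for every $d$. Adding coordinates that $h$ ignores gives such examples for all larger $m$. The example also satisfies the hypotheses of [8, Proposition 1] and contradicts its conclusion.

## 4 Sparse penalties without smoothing

We now return to the penalty of [1], with $\nu\in[0,1)$:
$$F(A)=(1-\nu)\|A\|_1+\nu\operatorname{tr}A,\qquad G=g+F.$$
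For $A\succeq0$, define
$$\gamma(A)=\inf\Big\{\sum_l\|x_l\|_1^2:\ A=\sum_lx_lx_l^\top\Big\},\qquad \widehat F(A)=(1-\nu)\gamma(A)+\nu\operatorname{tr}A.$$
Here $\widehat F$ is the exact dictionary learning penalty of [1, Eq. (10)]. The function $F\le\widehat F$ is its tractable relaxation [1, Eq. (11)].

### 4.1 Lower bounds from local minima

A rank-deficient local minimum of the relaxation always bounds the exact problem from below, even when it is spurious. The argument is close to that of [8, Theorem 1].

**Proposition 5.** *If $U$ is a rank-deficient local minimum of $G(UU^\top)$, then $G(UU^\top)\le\inf_{\mathbb S^N_+}(g+\widehat F)$.*

**Proof.** Compare $A=UU^\top$ with $(1-t)A+tvv^\top$ and let $t\downarrow0$. By convexity of $F$,
$$\langle\Gamma,A\rangle+F(A)\le v^\top\Gamma v+F(vv^\top)\quad\text{for all }v.$$
Taking $v=0$ shows that the left-hand side is nonpositive. Scaling $v$ shows that the right-hand side is nonnegative. Summing over decompositions of any $A'\succeq0$ gives $\langle\Gamma,A'\rangle+\widehat F(A')\ge0$. Therefore
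$$g(A')+\widehat F(A')\ge g(A)+\langle\Gamma,A'-A\rangle+\widehat F(A')\ge g(A)+F(A).\qquad∎$$

It remains to compare $\gamma(A)$ with $\|A\|_1$. The Cauchy–Schwarz inequality gives $\gamma(A)\le N\operatorname{tr}A\le N\|A\|_1$. We show that the factor $N$ can be improved, but only by logarithms.

### 4.2 Decompositions from Chebyshev polynomials

**Proposition 6.** *For $N\ge2$ and $A\in\mathbb S^N_+$, we have $\gamma(A)\le C\dfrac N{\log^2N}\|A\|_1$.*

**Proof.** We may assume that $N\ge6^4$. Let $k$ be the largest even integer with $6^k\le\sqrt N$, and let $T_k$ be the Chebyshev polynomial of degree $k$.

We have $T_k(y)\ge1+k^2(y-1)$ for all real $y$. This follows from convexity for $y\ge1$, from $|T_k'|\le k^2$ on $[-1,1]$, and from $T_k\ge1$ for $y\le-1$. A nonnegative real polynomial is a sum of two squares, so
$$x=p_1(x)^2+p_2(x)^2+e(x),\qquad e(x)=\frac{1-T_k(1-2x)}{2k^2},\qquad \deg p_i\le k/2.$$
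On $[0,1]$ we have $0\le e\le k^{-2}$ and $|p_i|\le1$. The coefficients of $p_i$ in the basis $T_j(1-2x)$ are thus at most $2$ in absolute value. The absolute monomial coefficients of $T_j(1-2x)$ sum to $T_j(3)\le6^j$. Those of $p_i$ therefore sum to at most $3\cdot6^{k/2}$.

Discard the zero rows and columns of $A$. Let $D$ be diagonal with $D_{ii}=\sum_j|A_{ij}|$, and put $B=D^{-1/2}AD^{-1/2}$. Then $0\preceq B\preceq I$ and $\operatorname{tr}D=\|A\|_1$. We have
$$A=X_1X_1^\top+X_2X_2^\top+R,\qquad X_i=D^{1/2}p_i(B)=p_i(AD^{-1})D^{1/2},\qquad 0\preceq R\preceq D/k^2.$$
Each column of $AD^{-1}$ has unit $\ell^1$-norm. Hence the $j$-th column of $X_i$ has $\ell^1$-norm at most $3\cdot6^{k/2}D_{jj}^{1/2}$. Together with $\gamma(R)\le N\operatorname{tr}R$, this gives $\gamma(A)\le(18\sqrt N+N/k^2)\|A\|_1$. ∎

### 4.3 Sparse matrices without sparse decompositions

For the converse, we encode the fast Walsh–Hadamard transform in a sparse quadratic form. Let $n=2^L$. The orthogonal Walsh–Hadamard matrix, whose entries are $\pm n^{-1/2}$, factors as $\Omega=\Omega_L\cdots\Omega_1$. Each $\Omega_j$ is orthogonal and has two nonzero entries $\pm2^{-1/2}$ in each row.

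We use three known facts, in which $\sigma_1,\dots,\sigma_n$ are independent uniform signs.

**(i) Restricted isometry** ([16]; [17, Theorem 12.31]). Draw $i_1,\dots,i_q$ independently and uniformly from $\{1,\dots,n\}$, where $q\ge C_0s\log^4n$ and $C_0$ is an absolute constant. With probability at least $1-n^{-\log^3n}$, every $s$-sparse vector $w$ satisfies $\sum_{l\le q}(\Omega^\top w)_{i_l}^2\le\frac{3q}{2n}\|w\|_2^2$.

**(ii) Matrix Rademacher series** [18, Theorem 4.1.1]. For $B_i\in\mathbb S^r$, we have $\mathbb E\|\sum_i\sigma_iB_i\|_{\rm op}\le(2\log(2r)\,\|\sum_iB_i^2\|_{\rm op})^{1/2}$.

**(iii) Contraction and maximal inequalities** [19, Lemmas 26.8 and 26.9]. If $\varphi$ is $\ell$-Lipschitz and $\mathcal Y\subset\mathbb R^n$ is bounded, then $\mathbb E\sup_{y\in\mathcal Y}\sum_i\sigma_i\varphi(y_i)\le\ell\,\mathbb E\sup_{y\in\mathcal Y}\sigma^\top y$. For at most $N$ vectors $y_j$ in the Euclidean unit ball, $\mathbb E\max_j|\sigma^\top y_j|\le\sqrt{2\log(2N)}$.

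**Proposition 7.** *For every $N\ge2$, there are a nonzero $A_*\in\mathbb S^N_+$ and a matrix $Q\in\mathbb S^N$ such that*
$$x^\top Qx\le\|x\|_1^2\ \text{ for all }x\in\mathbb R^N,\qquad \langle Q,A_*\rangle\ge\frac{cN}{\log^{12}N}\|A_*\|_1.$$
*In particular, $\gamma(A_*)\ge cN\|A_*\|_1/\log^{12}N$.*

**Proof.** For bounded $N$ we can take $A_*=Q=e_1e_1^\top$, so assume that $N$ is large. Let $L$ be the largest integer with $(L+1)2^L\le N$. Then $n\ge cN/L$ and $L\asymp\log N$. We work in a dimension at most $N$ and pad with zeros at the end.

*Step 1: an isometry with spread-out range.* Apply (i) with $q=\lfloor10^{-5}n/L\rfloor$ and $s=\lfloor q/(C_0L^4)\rfloor$. Let $\mathcal I$ be the set of distinct indices drawn, and let $r=|\mathcal I|$. The expected number of repeated draws is at most $q^2/(2n)$. We can therefore fix an outcome for which (i) holds and $r\ge3q/4$.

Put $\rho=r/n$ and $J=\Omega(:,\mathcal I)\in\mathbb R^{n\times r}$. Then $c/L\le\rho\le10^{-5}/L$ and $s\ge cn/L^5$. Moreover $J^\top J=I$, and the rows $\psi_i^\top$ of $J$ have squared norm $\rho$. By (i), any $s$ rows of $J$ form a matrix of squared spectral norm at most $2\rho$. That is,
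$$\sum_{i\in\Lambda}(Jz)_i^2\le2\rho\|z\|_2^2\quad\text{for all }z\in\mathbb R^r\text{ and }|\Lambda|\le s.\tag{5}$$
Let $O_1=\Omega_1(:,\mathcal I)$ and $O_j=\Omega_j$ for $j\ge2$, so that $J=O_L\cdots O_1$. Define $\Psi\in\mathbb R^{r\times(r+Ln)}$ by
$$\Psi^\top w=(w,\ O_1w,\ O_2O_1w,\ \dots,\ Jw).$$
Each column of $\Psi$ is a row of an isometry, so its Euclidean norm is at most one.

*Step 2: choice of signs.* Let
$$T=J^\top\operatorname{Diag}(\sigma)J=\sum_i\sigma_i\psi_i\psi_i^\top,\qquad \theta^2=\frac{2\rho}s,\qquad \kappa^2=\frac{\rho s}{1600\log(2N)}\ge\frac{cn}{L^7}.$$
We claim that some choice of $\sigma$ satisfies the three conditions
$$\|T\|_{\rm op}\le\tfrac1{10},\tag{6}$$
$$\sup_{\|x\|_1\le\kappa}\ \sum_i\sigma_i\min\{(J\Psi x)_i^2,\theta^2\}\le\rho,\tag{7}$$
$$\big\langle T-3\rho I,\ T+\tfrac15I\big\rangle\ge\tfrac13\rho^2n.\tag{8}$$

Since $\sum_i(\psi_i\psi_i^\top)^2=\rho I$, fact (ii) gives $\mathbb E\|T\|_{\rm op}\le\sqrt{2\rho L}<1/100$. So Eq. (6) fails with probability at most $1/10$.

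The function $u\mapsto\min\{u^2,\theta^2\}$ is $2\theta$-Lipschitz, and $\Psi$ does not depend on $\sigma$. By (iii), the supremum in Eq. (7) has expectation at most $2\theta\kappa\sqrt{2\log(2N)}=\rho/10$. This supremum is nonnegative, so Eq. (7) fails with probability at most $1/10$.

Finally, $\operatorname{tr}T=\rho\sum_i\sigma_i$ has mean zero and variance at most $n$. Also, $\operatorname{tr}T^2=\sum_{i,j}\sigma_i\sigma_j(\psi_i^\top\psi_j)^2$ has mean $\rho^2n$ and variance
$$2\sum_{i\ne j}(\psi_i^\top\psi_j)^4\le2\|JJ^\top\|_F^2\le2n.$$
The left-hand side of Eq. (8) thus has mean $\frac25\rho^2n\ge cn/L^2$ and standard deviation $O(\sqrt n)$. So Eq. (8) fails with probability $o(1)$. This proves the claim, and we fix such a $\sigma$.

*Step 3: the matrix $Q$.* Put $Q=\kappa^2\Psi^\top(T-3\rho I)\Psi$. Given $x$, let $z=\Psi x$. If $\|x\|_1\ge\kappa\|z\|_2$, then Eq. (6) gives $x^\top Qx\le\kappa^2\|z\|_2^2\le\|x\|_1^2$.

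Otherwise, normalize so that $\|z\|_2=1$ and $\|x\|_1<\kappa$. By Eq. (5), fewer than $s$ entries of $Jz$ exceed $\theta$ in absolute value, and their squares sum to at most $2\rho$. With Eq. (7), this yields
$$z^\top Tz=\sum_i\sigma_i(Jz)_i^2\le\rho+2\rho.$$
Hence $x^\top Qx\le0$ in this case.

*Step 4: the matrix $A_*$.* For $y=(y_0,\dots,y_L)\in\mathbb R^r\times(\mathbb R^n)^L$, define
$$y^\top A_*y=\tfrac15\|y_0\|_2^2+y_L^\top\operatorname{Diag}(\sigma)y_L+11L\sum_{j=1}^L\|y_j-O_jy_{j-1}\|_2^2.$$
Let $e=y_L-Jy_0$. Since the $O_j$ are isometries, the last term is at least $11\|e\|_2^2$. Substituting $y_L=Jy_0+e$ in the middle term and using Eq. (6), we get
$$y^\top A_*y\ge\tfrac1{10}\|y_0\|_2^2-2\|y_0\|_2\|e\|_2+10\|e\|_2^2\ge0.$$
Thus $A_*\succeq0$. The sum over $j$ consists of $Ln$ squares of linear forms, each of $\ell^1$-norm at most $1+\sqrt2$. Hence $\|A_*\|_1\le CL^2n$.

That sum vanishes on the range of $\Psi^\top$, so $\Psi A_*\Psi^\top=T+\frac15I$. By Eq. (8),
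$$\frac{\langle Q,A_*\rangle}{\|A_*\|_1}\ge\frac{\kappa^2\rho^2n}{CL^2n}\ge\frac{cn}{L^{11}}\ge\frac{cN}{\log^{12}N}.\qquad∎$$

### 4.4 Worst-case local minima

We can now state what the stopping rule of [1] guarantees for the unsmoothed penalty.

**Proposition 8.** *Let $N\ge2$.*

*(a) If $g\ge0$, then every rank-deficient local minimum $U$ of $G(UU^\top)$ satisfies*
$$G(UU^\top)\le\min\Big\{1+(1-\nu)N,\ \frac{CN}{\log^2N}\Big\}\ \min_{\mathbb S^N_+}G.$$

*(b) For every $M$, there is a convex quadratic $g\ge0$ for which $U=0\in\mathbb R^{N\times M}$ is a local minimum and*
$$G(0)\ge\frac{c(1-\nu)N}{M\log^{12}N}\ \min_{\mathbb S^N_+}G.$$

**Proof.** We have $\operatorname{tr}A\le F(A)\le\|A\|_1$ on $\mathbb S^N_+$. The bound $\gamma(A)\le N\operatorname{tr}A$ and Proposition 6 show that $\widehat F/F$ is at most the factor in (a). Part (a) then follows from Proposition 5.

For (b), let $U\in\mathbb R^{N\times M}$ have columns $u_l$ and nonzero rows $a_i^\top$. Put $\Xi=\sum_ia_ia_i^\top/\|a_i\|_2$. The triangle and Cauchy–Schwarz inequalities give
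$$\sum_l\|u_l\|_1^2\le\Big(\sum_i\|a_i\|_2\Big)^2=(\operatorname{tr}\Xi)^2\le M\|\Xi\|_F^2\le M\sum_{i,j}|a_i^\top a_j|=M\|UU^\top\|_1.$$
Take $Q$ and $A_*$ from Proposition 7, and let $Q'=(1-\nu)Q/M$. Then $\langle Q',UU^\top\rangle\le F(UU^\top)$ for all $U$.

Choose $g(A)=\frac12(1-\langle Q',A\rangle)^2$. Then $G(UU^\top)\ge\frac12=G(0)$ for all $U$. On the other hand, $g$ vanishes at $A_*/\langle Q',A_*\rangle$, where $F$ is at most $M\log^{12}N/(c(1-\nu)N)$. ∎

Taking $M=1$ in (b) shows that (a) is tight up to logarithmic factors for every $\nu$. For fixed $\nu$ and $\varepsilon>0$, a deficiency of $N^{1-\varepsilon}$ still allows a polynomial loss. The example uses the penalty of [1] with a different smooth loss, so it does not rule out a smaller factor for their particular loss.

### 4.5 Links with the Balan–Jiang problem

The quantity $C_N=\sup_{A\succeq0,\,A\ne0}\gamma(A)/\|A\|_1$ has been studied in harmonic analysis, in connection with a question of Feichtinger, Heil and Larson [20]. The best bounds we know of are $c\sqrt N\le C_N\le N$, where the lower bound is due to Bandeira, Mixon and Steinerberger [12]. Propositions 6 and 7 give
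$$\frac{cN}{\log^{12}N}\le C_N\le\frac{CN}{\log^2N}.$$
Thus $C_N=N^{1-o(1)}$, and yet $C_N=o(N)$.

The use of a random quadratic form that is small on nearly sparse vectors follows [12]. Penalizing each step of a circuit is familiar from Kitaev's circuit Hamiltonians [21]. The new step is to combine these ideas, so that $A_*$ has a bounded number of entries per row while $\Psi A_*\Psi^\top$ behaves like a dense random matrix.

## 5 Conclusion

The rank-deficiency rule of [1] extends to every closed convex objective, for almost every shift of its nonsmooth part. For finite objectives, $d$ spare columns allow the shift to be confined to any submanifold of codimension less than $d(d+3)/2$, and this bound is optimal. The shift cannot be dropped: with the $\ell^1$-penalty, the rule may then be wrong by a factor nearly linear in $N$.

Two questions remain open. One is the exact power of the logarithm in $C_N$. The other is a quantitative form of Proposition 1 for approximate local minima, which would be needed to derive running times.
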